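\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\poly}{\mathrm{poly}}

\title{\Large Learning $\AC^0$ under Graphical Models via Stationary Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linial, Mansour and Nisan (J.\ ACM 1993) proved that $\AC^0$ is learnable in quasipolynomial time from uniform examples. Feng, Yang, Yu and Zhang (arXiv 2026) extended this to every bounded-degree Gibbs distribution whose Glauber dynamics has good local samplers. They deduced learners for the hard-core model and for two-spin systems with soft constraints.

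We give a short proof of their theorem and of both applications, under the same hypotheses. One conditional expectation approximates the circuit by a low-degree polynomial in the spins of a whole stationary trajectory. Reading the trajectory backward turns this into a polynomial in its endpoint. No inverse sampler is constructed, and the only outside result used for the approximation is the Linial--Mansour--Nisan bound on the uniform cube. In both applications, depth-$d$ circuits are approximated in degree $O(\log(n/\eps))^{d+4}$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Under the uniform distribution, a constant-depth circuit of polynomial size is close in $L^2$ to a polynomial of polylogarithmic degree, and so it can be learned in quasipolynomial time~\cite{LMN93}. The step from approximation to learning works for any distribution. The proof of the approximation, however, relies on independent inputs.

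Graphical models are a standard source of dependent inputs. Let $G=(V,E)$ be a graph on $n$ vertices, with nonnegative vertex weights $\lambda_v$ and symmetric nonnegative edge weights $A_{vw}$. Its \emph{Gibbs distribution} is
\[
 \mu(\sigma)\ \propto\ \prod_{v\in V}\lambda_v(\sigma(v))\prod_{vw\in E}A_{vw}(\sigma(v),\sigma(w)),
 \qquad \sigma\in\pmo^V .
\]
Write $\AC(d,M)$ for the $\pm1$-valued functions computed from literals by unbounded fan-in AND/OR circuits of depth at most $d$ and size at most $M$. We study the following task.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Learning $\AC(d,n^c)$ under $\mu$ with error $\eps$}\\[3pt]
\textbf{Input:} independent examples $(y,f(y))$ with $y\sim\mu$, for an unknown $f\in\AC(d,n^c)$.\\
\textbf{Output:} with probability at least $0.9$, a hypothesis $h$ with $\Pr_{y\sim\mu}[h(y)\ne f(y)]\le\eps$.}}
\end{center}

Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMVa} solved it in quasipolynomial time for bounded-degree models with strong spatial mixing and polynomial growth. Feng, Yang, Yu and Zhang~\cite{FYYZ} replaced these two assumptions by the existence of local samplers, which allows graphs such as expanders. The purpose of this paper is to give a simpler proof of their results.

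\subsection{Our Results}

The main theorem of~\cite{FYYZ} concerns the systematic-scan Glauber dynamics. Suppose that each spin of a run can be found by reading a few of the random choices and initial spins, and that the same holds for the reversed scan. Then every $f\in\AC(d,n^c)$ is approximated in $L^2(\mu)$ by a polynomial of degree $\log^{O(d)}(n/\eps)$. We prove this in full as Theorem~\ref{thm:main}.

We also prove the learning theorems of~\cite{FYYZ} in their full parameter ranges. Throughout, $n\ge4$, $d\ge1$, $\eps\in(0,1)$, and
\[
 L=\log_2(n/\eps).
\]
The notation $O(L)^j$ means at most $(KL)^j$, where $K$ depends only on the constants fixed in the statement, and never on $d$.

The \emph{hard-core model} with fugacity $\lambda>0$ gives each independent set $I$ probability proportional to $\lambda^{|I|}$. Vertices of $I$ have spin $+1$.

\begin{theorem}[Hard-core model]\label{thm:hard}
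Fix $c$, $\Delta\ge2$ and $\eta\in(0,1)$. If $G$ has maximum degree at most $\Delta$ and $\lambda<(1-\eta)/(\Delta-1)$, then $\AC(d,n^c)$ can be learned with error $\eps$ under the hard-core model on $G$, using $n^{O(L)^{d+4}}$ examples and time.
\end{theorem}

For soft constraints, scale every $A_{vw}$ to have largest entry $1$. This does not change $\mu$.

\begin{theorem}[Soft constraints]\label{thm:soft}
Fix $c$, $\Delta\ge1$ and $\eta\in(0,1)$, and put $\kappa=1-\frac{1-\eta}{2\Delta}$. If $G$ has maximum degree at most $\Delta$ and all entries of all $A_{vw}$ lie in $[\kappa,1]$, then, whatever the vertex weights, $\AC(d,n^c)$ can be learned with error $\eps$ under $\mu$, using $n^{O(L)^{d+4}}$ examples and time.
\end{theorem}

The Ising model gives weight $\beta$ to an edge whose spins agree and weight $1$ to the others. After scaling, its entries lie in $[\min(\beta,1/\beta),1]$, so it is a special case.

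\begin{corollary}[Ising model]
The conclusion of Theorem~\ref{thm:soft} holds for the Ising model with $\kappa\le\beta\le1/\kappa$ and arbitrary external fields.
\end{corollary}

The learner is polynomial regression, which needs no knowledge of $G$ or $\mu$. In place of $d+4$, the statements in~\cite{FYYZ} have $O(d)$, and the parameters in that proof give $2d+O(1)$.

\subsection{Related Work}

\paragraph{Samplers and inverters.}
Furst, Jackson and Smith~\cite{FJS91} treated product distributions, and the device of simulating a biased variable by a block of uniform bits goes back to their paper. The transfer of approximations through a sampler and a low-degree inverter is from~\cite{CGMVa}. The closest work to ours is~\cite{FYYZ}. From it we keep three ideas: composing the circuit with truncated local samplers, reversing the Glauber dynamics, and paying for a backward truncation with a sup-norm bound. We use none of its lemmas.

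\paragraph{Localization schemes.}
The revised version~\cite{CGMVb} of~\cite{CGMVa} takes an analytic route. It shows that a Poincar\'e inequality under all pinnings forces high-degree functions to decay under noise. It then transfers noise-sensitivity bounds to Ising models by the Hubbard--Stratonovich transform, with a refinement to obtain the right dependence on $\eps$ for $\AC^0$. This gives another approach to soft constraints, and it reaches many Ising models and function classes that we do not treat. Our proof needs no functional inequality, localization process or decomposition of the measure.

\paragraph{Backward exploration.}
Finding a spin by tracing its dependencies into the past is familiar from coupling from and towards the past~\cite{PW96,FGWWY25}. The exploration in Section~\ref{sec:app}, with update rules that look at a small random set of neighbors, follows the update histories of Lubetzky and Sly~\cite{LS17}. Our two update rules are those of~\cite{FYYZ}, except that the rejection rule has no cutoff or fallback. Local sampling under the soft-constraint condition is due to Liu, Wang and Yin~\cite{LWY26}.

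\section{Technical Overview}

\subsection{The Sampler--Inverter Argument}

Each step of the Glauber dynamics is driven by an independent random \emph{mark}. In~\cite{FYYZ} the chain starts from a fixed configuration, so that its output is a function of the marks. A low-degree theorem for non-Boolean product spaces then approximates $f$ of the output by a polynomial $g$ in the marks. To return to configurations, an inverse sampler recovers marks from the output. Because the start is fixed, the two procedures are only approximate inverses, and they are compared through determining mark sequences.

\subsection{Conditioning on a Stationary Trajectory}

We start the chain from $\mu$ and pass through the trajectory $X=(X_0,\dots,X_T)$:
\[
 \text{polynomial in uniform bits}
 \ \xrightarrow{\ \text{condition on }X\ }\
 \text{polynomial in }X
 \ \xrightarrow{\ \text{reverse time}\ }\
 \text{polynomial in }X_T .
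\]
If $g$ approximates $f(X_T)$, then $\E[g\mid X]$ does at least as well, since conditional expectation is a contraction. Given $X$, the marks are independent and each is constrained by at most $\Delta+1$ spins, so the degree grows by a factor of at most $\Delta+1$. The inverter of~\cite{FYYZ} samples from this conditional law. Averaging over it in the stationary chain introduces no error, so there are no two processes to compare.

The contraction also lets us round the marks to finitely many uniform bits, because the rounding error is never multiplied by the large sup norm of $g$. This is why the uniform cube suffices.

For the second arrow, reversibility lets us generate $X$ backward from $X_T$ with fresh marks. Once these are fixed, each spin of $X$ is a decision tree in $X_T$, which we cut off at polylogarithmic depth.

\subsection{Rules That Read Fewer Than One Neighbor}

In both applications, an update can be performed by a random rule that depends on fewer than one neighbor on average. One exponential-moment estimate then replaces the two stack automata of~\cite{FYYZ} and their drift analyses. Moreover, the positions to be read depend on the marks alone. We can therefore fix backward marks for which \emph{every} spin of $X$ depends on only $O(L)$ coordinates of $X_T$. The backward cutoff and the sup-norm bound become unnecessary, and this gives the exponent $d+4$.

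\section{Preliminaries}

\subsection{Systematic-Scan Glauber Dynamics}

Let $\Omega$ be the support of $\mu$ and $N(v)$ the set of neighbors of $v$. For $\sigma\in\Omega$, the law of the spin at $v$ given the other spins of $\sigma$ is
\[
 \mu_v^\sigma(s)\ \propto\ \lambda_v(s)\prod_{w\in N(v)}A_{vw}(s,\sigma(w)).
\]
Let $P_v$ be the kernel on $\Omega$ that resamples $v$ from this law. It satisfies $\mu(\sigma)P_v(\sigma,\sigma')=\mu(\sigma')P_v(\sigma',\sigma)$.

Let $u_1,u_2,\dots$ run through $V$ in a fixed cyclic order. A \emph{stationary trajectory} is a Markov chain $X=(X_0,\dots,X_T)$ in which $X_0\sim\mu$ and step $t$ has kernel $P_{u_t}$.

A \emph{simulator} of length $T$ is a list $(u_t,\mathcal P_t,\psi_t)_{t=1}^T$. Here $\mathcal P_t$ is a distribution on at most $Q$ marks, and $\psi_t$ is a function such that
\[
 \psi_t\bigl(\rho_t,\sigma(N(u_t))\bigr)\sim\mu_{u_t}^\sigma
 \qquad\text{for } \rho_t\sim\mathcal P_t \text{ and every }\sigma\in\Omega .
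\]
The marks $\rho=(\rho_1,\dots,\rho_T)$ are drawn independently of each other and of the initial configuration. Step $t$ writes the value of $\psi_t$ at $u_t$, and $\Psi_t(\rho,\sigma)$ denotes the configuration reached from $\sigma$ after $t$ steps. The \emph{reversed simulator} is the same list in the opposite order. We write $\rho'$ for its marks and $\Psi^{\leftarrow}_t$ for its configurations.

Applying detailed balance $T$ times gives
\[
 \mu(x_0)\prod_{t=1}^TP_{u_t}(x_{t-1},x_t)=\mu(x_T)\prod_{t=1}^TP_{u_t}(x_t,x_{t-1}).
\]
A stationary trajectory can thus be generated in either of two ways:
\begin{align}
 X_t&=\Psi_t(\rho,X_0), && X_0\sim\mu \text{ independent of }\rho; \label{eq:forward}\\
 X_t&=\Psi^{\leftarrow}_{T-t}(\rho',Y), && X_T=Y\sim\mu \text{ independent of }\rho'. \label{eq:backward}
\end{align}

\subsection{Low-Degree Approximation and Learning}

The degree of a function on a Boolean cube is the degree of its multilinear expansion $F=\sum_S\widehat F(S)\chi_S$, where $\chi_S(\xi)=\prod_{i\in S}\xi_i$. A function of $r$ coordinates has degree at most $r$, and so does a decision tree of depth $r$. Substituting $\pm1$-valued functions of degree at most $r$ into a function of degree $k$ gives degree at most $kr$. For a random variable $W$, write $\|W\|_2=(\E W^2)^{1/2}$.

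We use two published results.

\begin{theorem}[\cite{LMN93}]\label{thm:lmn}
There is an absolute constant $K$ with the following property. If $F\in\AC(d,M)$, $\delta\in(0,1)$ and $k\ge(K\log_2(2M/\delta))^d$, then $g=\sum_{|S|\le k}\widehat F(S)\chi_S$ satisfies $\E(F-g)^2\le\delta$ under the uniform distribution.
\end{theorem}

\begin{theorem}[\cite{KKMS08}]\label{thm:regression}
Let $\mu$ be any distribution on $\pmo^n$ and let $f:\pmo^n\to\pmo$. Suppose that $\E_\mu(f-p)^2\le\delta^2$ for some $p$ of degree at most $m$. Then degree-$m$ $L^1$ polynomial regression, with $\poly(n^m/\delta)$ labeled examples and time, returns a hypothesis of expected error at most $\delta$.
\end{theorem}

We apply the latter with $\delta=\eps/10$, followed by Markov's inequality. Replacing $\eps$ by $(\eps/10)^2$ changes $L$ by a constant factor. Hence approximations of degree $O(L)^j$, for all $\eps$, give a learner with $n^{O(L)^j}$ examples and time.

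\section{Low-Degree Approximation under Gibbs Distributions}

\subsection{Good Local Samplers}

The following is the bi-directional good local sampler condition of~\cite{FYYZ}. What we call a round is one transition of their automaton.

\begin{condition}\label{cond:local}
Let $B\ge1$, $C>0$ and $\alpha\in(0,1)$. A simulator of length $T$ is \emph{good} if, for all $1\le t\le T$ and $v\in V$, some deterministic algorithm with query access to $\rho$ and $\sigma\in\Omega$ outputs $\Psi_t(\rho,\sigma)(v)$ whenever it halts, and has these properties.
\begin{itemize}
 \item[(a)] It works in rounds, each reading at most $B$ marks and at most $B$ spins of $\sigma$, at positions determined by the answers in earlier rounds.
 \item[(b)] It reads no spin of $\sigma$ in its first $\lfloor t/n\rfloor-1$ rounds.
 \item[(c)] For every $\sigma\in\Omega$ and $\ell\ge0$, it takes more than $\ell$ rounds with probability at most $C\alpha^\ell$ over $\rho$.
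\end{itemize}
We call this algorithm the \emph{local sampler} for $(t,v)$. The distribution $\mu$ is \emph{locally sampleable}, with parameters $B,C,\alpha,Q$, if for every $T\ge n$ some simulator of length $T$ and its reversal are both good.
\end{condition}

To \emph{cut off} a local sampler after $\ell$ rounds means to stop it there, with output $+1$ if it has not halted. The result is a decision tree. Answers that no valid input produces lead to an arbitrary leaf.

\begin{theorem}[Low-degree approximation from local samplers]\label{thm:main}
Fix $B,C,\alpha,Q,\Delta,c$. Let $\mu$ be a locally sampleable Gibbs distribution on a graph of maximum degree at most $\Delta$. For every $f\in\AC(d,n^c)$ and $\eps\in(0,1)$ there is a polynomial $p$ with
\[
 \E_\mu(f-p)^2\le\eps,\qquad \deg p\le O(L)^{2d+7}=\log^{O(d)}(n/\eps).
\]
\end{theorem}

\subsection{A Polynomial in the Trajectory}

\begin{lemma}\label{lem:trajectory}
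In the setting of Theorem~\ref{thm:main}, there are integers $n\le T=O(nL)$ and $k=O(L)^{d+3}$ and a function $H:(\pmo^V)^{T+1}\to\mathbb R$ such that, for a stationary trajectory $X$,
\[
 \|f(X_T)-H(X)\|_2\le\tfrac12\sqrt\eps,\qquad
 \deg H\le(\Delta+1)k,\qquad
 \|H\|_\infty\le2^{O(kL)}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\eps/64$. Choose a positive integer $\ell=O(L)$ with $nC\alpha^\ell\le\delta$, set $T=n(\ell+1)$, and choose an integer $b=O(L)$ with $TQ2^{-b}\le\delta$.

Generate $X$ by~\eqref{eq:forward} with a good simulator, drawing the marks as follows. Take independent uniform $U_1,\dots,U_T\in[0,1)$. Split $[0,1)$ into half-open intervals of lengths $\mathcal P_t(q)$, one for each mark $q$, and let $\rho_t$ be the mark whose interval contains $U_t$. The first $b$ binary digits of all the $U_t$ form a uniform string $\xi\in\pmo^{bT}$.

\medskip\noindent\emph{A polynomial in $\xi$.}
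Let $\tilde\rho_t$ be the mark obtained when $U_t$ is rounded down to $b$ digits. It differs from $\rho_t$ only if the dyadic interval of length $2^{-b}$ containing $U_t$ contains a division point. This has probability at most $Q2^{-b}$.

Cut off the local sampler for $(T,v)$ after $\ell$ rounds. By (a) and (b), it is a decision tree on the marks alone, with at most $Q^{B\ell}$ leaves. Let $Z_v(\xi)$ be its output on $\tilde\rho$, and let $Z=(Z_v)_{v\in V}$. By (c) and a union bound,
\begin{equation}\label{eq:agree}
 \Pr[Z(\xi)\ne X_T]\le nC\alpha^\ell+TQ2^{-b}\le2\delta .
\end{equation}
Each of the events $Z_v=+1$ and $Z_v=-1$ is an OR, over leaves, of ANDs of tests $\tilde\rho_t=q$. Each test involves $b$ bits, so it is a CNF with at most $2^b$ clauses. Merging the two AND layers gives depth three. Hence $F=f\circ Z$ lies in $\AC(d+3,2^{O(L)})$. By Theorem~\ref{thm:lmn} and~\eqref{eq:agree}, for some $k=O(L)^{d+3}$ the polynomial $g=\sum_{|S|\le k}\widehat F(S)\chi_S$ satisfies
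\begin{equation}\label{eq:bits}
 \|f(X_T)-g(\xi)\|_2\le\|f(X_T)-F(\xi)\|_2+\|F(\xi)-g(\xi)\|_2
 \le\sqrt{8\delta}+\sqrt\delta\le\tfrac12\sqrt\eps .
\end{equation}

\medskip\noindent\emph{Conditioning on $X$.}
For a trajectory $x$, let $I_t(x)\subseteq[0,1)$ be the union of the intervals of those marks $q$ with
\[
 \psi_t\bigl(q,x_{t-1}(N(u_t))\bigr)=x_t(u_t).
\]
This set depends on at most $\Delta+1$ spins of $x$. If $x$ has positive probability, then
\[
 \{X=x\}=\{X_0=x_0\}\cap\bigcap_{t=1}^T\{U_t\in I_t(x)\}.
\]
So, given $X=x$, the $U_t$ are independent and $U_t$ is uniform on $I_t(x)$.

A character $\chi_S(\xi)$ with $|S|\le k$ involves at most $k$ of the $U_t$. Therefore $\E[\chi_S(\xi)\mid X]=H_S(X)$, where $H_S$ is a $[-1,1]$-valued function of at most $(\Delta+1)k$ spins. (Set $H_S=0$ where one of the relevant sets $I_t$ is empty.) Let $H=\sum_{|S|\le k}\widehat F(S)H_S$. Then $\deg H\le(\Delta+1)k$, and $|\widehat F(S)|\le1$ gives $\|H\|_\infty\le(bT+1)^k=2^{O(kL)}$. Finally,
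\[
 f(X_T)-H(X)=\E\bigl[f(X_T)-g(\xi)\bigm|X\bigr],
\]
so the error bound follows from~\eqref{eq:bits} by Jensen's inequality.
\end{proof}

\subsection{Reversing Time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T,k,H$ from Lemma~\ref{lem:trajectory}. Its conclusion depends only on the law of $X$, so we may now generate $X$ by~\eqref{eq:backward}, with a good reversed simulator. Choose a positive integer $r=O(kL)$ with $16\|H\|_\infty^2\,nTC\alpha^r\le\eps$.

Put $\widetilde X_T=Y$. For $t<T$, let $\widetilde X_t(v)$ be the output on $(\rho',Y)$ of the reversed local sampler for $(T-t,v)$, cut off after $r$ rounds. By (c), $\Pr[\widetilde X\ne X]\le nTC\alpha^r$, and hence
\[
 \|f(Y)-H(\widetilde X)\|_2\le\tfrac12\sqrt\eps+2\|H\|_\infty\sqrt{nTC\alpha^r}\le\sqrt\eps .
\]
Since $\rho'$ is independent of $Y$, we can fix a value of $\rho'$ for which this bound holds over $Y\sim\mu$ alone. Every spin of $\widetilde X$ is then a decision tree of depth at most $Br$ in $Y$. Thus $p(Y)=H(\widetilde X)$ has degree at most $(\Delta+1)k\cdot Br=O(L)^{2d+7}$.
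\end{proof}

\section{Applications}\label{sec:app}

\subsection{A One-Step Criterion}

An \emph{update rule} at $v$ is a random function $\phi_v:\pmo^{N(v)}\to\pmo$ such that $\phi_v(\sigma(N(v)))\sim\mu_v^\sigma$ for every $\sigma\in\Omega$. Let $D(\phi_v)\subseteq N(v)$ be the set of coordinates on which the function $\phi_v$ depends.

\begin{lemma}\label{lem:criterion}
Fix $c$, $\Delta\ge1$ and $\gamma\in(0,1)$. Suppose that $G$ has maximum degree at most $\Delta$ and that every vertex has an update rule with $\E|D(\phi_v)|\le1-\gamma$. Then $\mu$ is locally sampleable, with parameters depending only on $\Delta$ and $\gamma$. Moreover, Theorem~\ref{thm:main} holds for $\mu$ with $\deg p\le O(L)^{d+4}$.
\end{lemma}

\begin{proof}
Let the mark $\rho_t$ be an independent copy of the function $\phi_{u_t}$, and let $\psi_t$ evaluate it. Then $Q=2^{2^\Delta}$ suffices. Of the scan we use only that any $n$ consecutive steps update every vertex, so the argument also covers the reversed simulator.

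\medskip\noindent\emph{The local sampler.}
Given $(t,v)$, set $R_t=\{v\}$. For $j=t,t-1,\dots,1$, read the mark $\rho_j$ if and only if $u_j\in R_j$, and set
\[
 R_{j-1}=\begin{cases}(R_j\setminus\{u_j\})\cup D(\rho_j)&\text{if }u_j\in R_j,\\ R_j&\text{otherwise.}\end{cases}
\]
Finally read $\sigma$ on $R_0$. The spins on $R_j$ at time $j$ are determined by the spins on $R_{j-1}$ at time $j-1$ and the mark read at step $j$, if any. So the values read determine $\Psi_t(\rho,\sigma)(v)$. Counting each read as a round gives (a) with $B=1$.

If $R_0\ne\emptyset$, then no $R_j$ is empty. As the set changes only when a mark is read, some mark is read in any $n$ consecutive steps. Thus at least $\lfloor t/n\rfloor$ marks are read before any spin of $\sigma$, which gives (b).

\medskip\noindent\emph{The tail bound.}
For $a\ge1$ and $0\le i\le\Delta$, convexity gives $a^i\le1+i(a^\Delta-1)/\Delta$. Hence, for every vertex $w$,
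\[
 \E\,a^{|D(\phi_w)|}\le1+(1-\gamma)\frac{a^\Delta-1}{\Delta}.
\]
At $a=1$ the right side equals $1$ and has derivative $1-\gamma<1$. We may therefore fix $a\ge z>1$, depending only on $\Delta$ and $\gamma$, for which it equals $a/z$.

Let $J_j$ be the number of marks read among $\rho_{j+1},\dots,\rho_t$, and put $W_j=z^{J_j}a^{|R_j|}$. If $u_j\notin R_j$, then $W_{j-1}=W_j$. Otherwise $W_{j-1}\le W_j\cdot z\,a^{|D(\rho_j)|-1}$. Since $\rho_j$ is independent of $(J_j,R_j)$, it follows that $\E W_{j-1}\le\E W_j$. The number of rounds is $J_0+|R_0|$, and
\[
 \E\,z^{J_0+|R_0|}\le\E W_0\le W_t=a .
\]
Markov's inequality gives (c) with $C=a$ and $\alpha=1/z$. Thus $\mu$ is locally sampleable.

\medskip\noindent\emph{The degree.}
Take $T,k,H$ from Lemma~\ref{lem:trajectory} and generate $X$ by~\eqref{eq:backward}. Choose a positive integer $r=O(L)$ with $nTC\alpha^r\le1/2$. Let $\mathcal E$ be the event that all $nT$ reversed local samplers take at most $r$ rounds. Then $\Pr[\mathcal E]\ge1/2$, so $\E[(f(Y)-H(X))^2\mid\mathcal E]\le\eps/2$.

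The sets $R_j$ depend on the marks alone, so $\mathcal E$ is an event about $\rho'$. Hence we can fix $\rho'\in\mathcal E$ with $\E_{Y\sim\mu}(f(Y)-H(X))^2\le\eps/2$. For this $\rho'$, every spin of $X$ is a function of at most $r$ coordinates of $Y$. So $p(Y)=H(X)$ has degree at most $(\Delta+1)kr=O(L)^{d+4}$.
\end{proof}

By Lemma~\ref{lem:criterion} and Theorem~\ref{thm:regression}, each learning theorem follows once we exhibit a suitable update rule.

\subsection{Hard Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
With probability $1/(1+\lambda)$, let $\phi_v$ be the constant $-1$. Otherwise, let $\phi_v$ equal $+1$ exactly when all neighbors have spin $-1$. This is an update rule for the hard-core model, and
\[
 \E|D(\phi_v)|\le\frac{\Delta\lambda}{1+\lambda}
 \le\frac{\Delta(1-\eta)}{\Delta-\eta}
 =1-\frac{\eta(\Delta-1)}{\Delta-\eta}\le1-\frac\eta2 .\qedhere
\]
\end{proof}

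\subsection{Soft Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
We use rejection sampling with an infinite sequence of independent trials. A trial consists of a spin $s$, drawn with probability proportional to $\lambda_v(s)$, and independent uniform numbers $U_w\in[0,1]$ for $w\in N(v)$. It \emph{accepts} $\tau\in\pmo^{N(v)}$ if $U_w\le A_{vw}(s,\tau(w))$ for all $w$. Let $\phi_v(\tau)$ be the spin of the first trial that accepts $\tau$. A trial has spin $s$ and accepts $\tau$ with probability proportional to $\lambda_v(s)\prod_wA_{vw}(s,\tau(w))$, so $\phi_v$ is an update rule.

Say that a trial \emph{flags} $w$ if $U_w>\kappa$. The test at an unflagged neighbor passes for either value of its spin. In particular, a trial without flags accepts every $\tau$. Hence $\phi_v$ depends only on the neighbors flagged before the first trial without flags.

Put $\theta=\Delta(1-\kappa)=(1-\eta)/2$. A trial has at most $\theta$ flags in expectation, so it has a flag with probability at most $\theta$. The flags of trial $i$ count only if each earlier trial has a flag. That event is independent of trial $i$ and has probability at most $\theta^{i-1}$. Therefore
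\[
 \E|D(\phi_v)|\le\sum_{i\ge1}\theta^{i}=\frac{1-\eta}{1+\eta}\le1-\eta .\qedhere
\]
\end{proof}

\end{document}
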